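# Saturation and Exact Constants for Pointwise Adaptive Estimation under the Riesz Transform Observed in a Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klemelä and Tsybakov found the exact adaptive risk for estimating a Sobolev function, or a derivative, at a point from its Riesz transform observed in white noise on the whole space. We study how far this result survives when the observations are confined to a window. Suppose that the order of the transform is not an even integer. If the window misses a ball in which the function may be non-zero, their rate is unattainable for all sufficiently large smoothness. We obtain sharp results when the window is a ball, the function is known to vanish on an outer shell of this ball, and the point is enclosed by the shell. In this case we find the critical smoothness explicitly, the minimax rate for every smoothness, and the exact adaptive constant below the critical smoothness.

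*Mathematics Subject Classifications:* 62G05, 62G20

*Key Words:* Adaptive estimation, Balayage, Carleman formula, Exact constants, Fractional Laplacian, Incomplete data, Minimax lower bounds.

*Short title:* The Riesz transform in a window

## 1 Introduction

Let $0<\gamma<d$. The Riesz transform, or Riesz potential, of order $\gamma$ is the convolution
$$(Rf)(t)=\mathrm{const}\cdot\int_{\mathbf R^d}f(y)\,|t-y|^{\gamma-d}\,dy,$$
normalized to have Fourier multiplier $|\omega|^{-\gamma}$. Suppose that we observe
$$dY_\varepsilon(t)=(Rf)(t)\,dt+\varepsilon\,dW(t),\qquad t\in D, \tag{1}$$
where $dW$ is Gaussian white noise and $D\subset\mathbf R^d$ is a measurable set, called the window. The target is $T(f)=\partial^\alpha f(x_0)$, where $|\alpha|=r\ge0$. The function $f$ lies in a Sobolev ball of smoothness $\beta>r+d/2$ and radius $L$. Put
$$\ell=\log\frac1\varepsilon,\qquad s=r+\gamma+\frac d2,\qquad \kappa=\kappa(\beta)=1-\frac{s}{\beta+\gamma},\qquad \varphi_\beta=(\varepsilon^2\ell)^{\kappa/2}.$$

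For $D=\mathbf R^d$, Klemelä and Tsybakov (2004) proved that the optimal risk under adaptation to $(\beta,L)$ is asymptotically $c_{\beta,L}\varphi_\beta$, with an explicit constant. Their theorem goes beyond Klemelä and Tsybakov (2001) in two ways: the observations are indirect, and no fixed upper bound on $\beta$ enters the constant. Since the rate and the constant are sharp, we ask whether the assumptions can be weakened, and specifically whether the whole space must be observed.

The inverse of $R$ is $(-\Delta)^{\gamma/2}$, which is non-local unless $\gamma$ is an even integer. In the non-local case we prove that one unobserved ball in which $f$ may be non-zero makes the rate $\varphi_\beta$ unattainable for all large $\beta$. The ball may be arbitrarily small and arbitrarily far from $x_0$.

We then measure this saturation exactly when $D$ is the unit ball. Here no consistent estimator exists without some information on $f$. We assume that $f$ vanishes on a shell $a\le|x|\le1$, which separates the sources of interest from the unknown sources outside the window, and that $|x_0|<a$. Define
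$$\theta=\frac2\pi\arcsin\sqrt{\frac{1-a^2}{1-|x_0|^2}},\qquad \beta^*=\frac{s}{1-\theta}-\gamma, \tag{2}$$
so that $\kappa(\beta^*)=\theta$. For $\gamma$ not an even integer we obtain the following.

- The rate $\varphi_\beta$ is attainable if and only if $\beta\le\beta^*$. For $\beta>\beta^*$ the minimax rate is $\varepsilon^\theta$ times an explicit power of $\ell$. The exponent $\theta$ does not depend on $d$, $\gamma$ or $\alpha$.
- For $\beta<\beta^*$ the exact adaptive constant is $c_{\beta,L}\{(\theta-\kappa)/(1-\kappa)\}^{\kappa/2}$, and one estimator attains it for all these $\beta$.

Thus an upper bound on the smoothness reappears in the constant, now imposed by the geometry of the window.

The logarithmic payment for pointwise adaptation is due to Lepski (1990); see also Brown and Low (1996). Exact constants for direct observations were found by Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001). Our bandwidth selection and testing arguments follow these papers and Klemelä and Tsybakov (2004). The general theories of Donoho (1994) and Cai and Low (2005) express rates for linear functionals through moduli of continuity. The main work here is to evaluate such a modulus for incomplete data.

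The closest analytic results concern the Hilbert transform on the line. Hölder stability inside the window was obtained by analytic continuation in Defrise, Noo, Clackdoyle and Kudo (2006) and Courdurier, Noo, Defrise and Kudo (2008), and from singular value asymptotics in Alaifari, Defrise and Katsevich (2016). For the fractional Laplacian, unique continuation goes back to Riesz (1938). Rüland and Salo (2020) and García-Ferrero and Rüland (2020) prove logarithmic stability for recovery outside the window. We know of no earlier sharp exponent, minimax rate or adaptive constant for the problem considered here.

Our estimator uses a modification of the balayage kernel of Riesz (1938). The modification inserts a holomorphic damping factor, an idea taken from the Carleman–Goluzin–Krylov formulas (see Aizenberg (1993)).

## 2 Definition of the estimator and the results

We write $\mathbb B$ for the open unit ball and $\mathbb S$ for the unit sphere, with total surface measure $|\mathbb S|$ (counting measure if $d=1$). The usual Sobolev spaces on $\mathbf R^d$ are denoted by $H^\sigma$. Complex powers and $\arctan$ are principal branches. We fix $p>0$.

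**Scale of classes.** Let $\rho_\beta(f)=\|(-\Delta)^{\beta/2}f\|_2$ and $\|f\|_{(\beta)}^2=\rho_\beta^2(f)+\|Rf\|_2^2$. The classes of Klemelä and Tsybakov (2004) are
$$\mathcal F_{\beta,L}=\{f\in L_1(\mathbf R^d):\|f\|_{(\beta)}\le L\}.$$
For $0<a<1$ put $S=\{a\le|x|\le1\}$ and $\mathcal F^a_{\beta,L}=\{f\in\mathcal F_{\beta,L}:f=0\text{ on }S\}$. The maximal risk of an estimator $\hat T$ is
$$\mathcal R_{\beta,L}(\hat T)=\sup_{f\in\mathcal F^a_{\beta,L}}\big(\mathbf E_f|\hat T-T(f)|^p\big)^{1/p}.$$
Our sharp results use the following assumption.

(A) *The order $\gamma$ is not an even integer, $D=\mathbb B$, and $|x_0|<a<1$.*

**Scale of estimators.** For $q>s$ let
$$K_q(t)=(2\pi)^{-d}\int\frac{(i\omega)^\alpha|\omega|^\gamma}{1+\varepsilon^2|\omega|^{2q}}\,e^{i\omega\cdot(x_0-t)}\,d\omega,\qquad T_q=\int_DK_q\,dY_\varepsilon,\qquad \sigma_q=\varepsilon\|K_q\|_2 .$$
This is the kernel of Klemelä and Tsybakov for smoothness $q-\gamma$, with bandwidth $h_q=\varepsilon^{1/q}$.

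Let $\mathcal J$ be the convolution kernel of $(-\Delta)^{\gamma/2}$. Away from the origin it is a multiple of $|t|^{-d-\gamma}$, and the multiple is zero for even $\gamma$. When $D$ contains a neighbourhood of $x_0$, set
$$J(t)=\partial_x^\alpha\mathcal J(t-x)\big|_{x=x_0},\qquad \Lambda(f)=\int_{D^c}J(t)\,(Rf)(t)\,dt .$$
We shall see that all the $T_q$ estimate $T(f)-\Lambda(f)$. The missing data therefore matter only through the number $\Lambda(f)$.

**Grid and selection rule.** Fix $r+d/2<\beta_*<\beta^*$ and put $q_*=\beta_*+\gamma$, $q^*=\beta^*+\gamma$. Let $\mathcal Q$ be an equispaced grid on $[q_*,q^*]$ that contains both endpoints, has mesh at most $\ell^{-2}$, and has $O(\ell^2)$ points. Define
$$\tau_q^2=2ps\Big(\frac1q-\frac1{q^*}\Big)\ell+\ell^{2/3},$$
$$\hat q=\max\{q\in\mathcal Q:\ |T_q-T_{q'}|\le\tau_{q'}\sigma_{q'}\text{ for all }q'\in\mathcal Q,\ q'\le q\}.$$

**Correction for the unobserved part.** Assume (A). Let $n$ be the integer for which $\mu=2n-\gamma\in(0,2)$. For $z\in\mathbf C\setminus[a^2,\infty)$ and $N\ge1$ put
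$$\Theta(z)=\arctan\sqrt{\frac{a^2-z}{1-a^2}},\qquad \xi=\frac{1-z}{a^2-z},$$
$$F_N(z)=(1-z)^{-\mu/2}(a^2-z)^{-M}\exp(-\xi^{1/4}-\xi^{-1/4})\cosh\big(N(\pi/2-\Theta(z))\big).$$
Here $M$ is a fixed large integer, specified after Lemma 3. For $|x|<a$ define
$$P_{N,x}(y)=\frac{2}{\pi|\mathbb S|}\,\frac{\operatorname{Im}F_N(|y|^2+i0)}{F_N(|x|^2)\,|y-x|^d}\quad\text{if }|y|>a,$$
and $P_{N,x}(y)=0$ otherwise. With $Q_N=\partial_x^\alpha P_{N,x}|_{x=x_0}$, we estimate $\Lambda(f)$ by
$$\hat\Lambda_N=-\int_{\mathbb B}(-\Delta)^{\gamma/2}Q_N\;dY_\varepsilon .$$

**Adaptive estimator.** Define $N(\beta)$ by $e^{-\pi N(\beta)/2}=\varepsilon\ell^{\beta+\gamma}$, so that $N(\beta)\sim2\ell/\pi$. Our estimator is
$$T^*_\varepsilon=T_{\hat q}+\hat\Lambda_{N(\beta^*)} .$$
It depends on neither $\beta$ nor $L$.

**Optimal constant.** Let $I=(2\pi)^{-d}\int_{\mathbb S}e^{2\alpha}\,de$, where $e$ is the variable on the sphere. For $0<\vartheta\le1$ put
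$$A_\beta^2=\frac{\pi I}{2(\beta+\gamma)\sin\pi\kappa},\qquad c_{\beta,L}(\vartheta)=A_\beta\Big(\frac{L^2}{1-\kappa}\Big)^{(1-\kappa)/2}\Big(\frac{2p(\vartheta-\kappa)_+}{\kappa}\Big)^{\kappa/2}.$$
The constant $c_{\beta,L}$ of Klemelä and Tsybakov (2004) equals $c_{\beta,L}(1)$.

**The results.** For a multi-index $\nu$ let
$$j(\nu)=\sum_{i:\,x_{0,i}\ne0}\nu_i+\sum_{i:\,x_{0,i}=0}\lfloor\nu_i/2\rfloor ,$$
and write $j=j(\alpha)$. Thus $0\le j\le r$. Put
$$v_\beta=\varepsilon^\theta\,\ell^{\,j+\gamma-(1-\theta)(\beta+\gamma)} .$$

**Theorem 1.** *Assume (A), and fix $\beta>r+d/2$ and $L>0$. As $\varepsilon\to0$,*
$$\inf_{\hat T}\mathcal R_{\beta,L}(\hat T)\asymp\begin{cases}\varepsilon^{\kappa(\beta)},&\beta\le\beta^*,\\ v_\beta,&\beta>\beta^*,\end{cases}$$
*where the infimum is over all estimators.*

For $\beta>\beta^*$, every estimator therefore misses the rate $\varphi_\beta$ by a power of $\varepsilon$, even if $\beta$ and $L$ are known.

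**Theorem 2.** *Assume (A).*

*(i) For any $0<L_*<L^*<\infty$,*
$$\limsup_{\varepsilon\to0}\ \sup_{\beta\ge\beta_*,\ L_*\le L\le L^*}\left(\frac{\mathcal R_{\beta,L}(T_\varepsilon^*)}{\varphi_{\min(\beta,\beta^*)}}-c_{\beta,L}(\theta)\right)\le0 .$$

*(ii) Let $r+d/2<\beta<\beta^*$ and $L>0$. Suppose that estimators $\hat T_\varepsilon$ satisfy*
$$\limsup\mathcal R_{\beta,L}(\hat T_\varepsilon)/\varphi_\beta<c_{\beta,L}(\theta)$$
*along a sequence $\varepsilon\to0$. Then there is $\theta'<\theta$ such that $(\mathbf E_0|\hat T_\varepsilon|^p)^{1/p}\ge\varepsilon^{\theta'}$ for all small $\varepsilon$ in this sequence.*

The zero function belongs to every class. An estimator as in (ii) thus loses a power of $\varepsilon$ against $T_\varepsilon^*$ at every $\beta'\ge\beta_*$ with $\kappa(\beta')>\theta'$, and this includes an interval below $\beta^*$. Hence, for $\beta_*\le\beta<\beta^*$, the number $c_{\beta,L}(\theta)$ is the smallest constant available to an estimator that has the rate $\varphi_{\beta'}$ throughout $[\beta_*,\beta^*)$. For $\beta\ge\beta^*$, the estimator $T_\varepsilon^*$ is minimax up to a power of $\ell$. We do not determine the exact payment for adaptation in that range.

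The last theorem treats general windows.

**Theorem 3.** *Let $U$ be an open set containing $x_0$. Let $\mathcal R^U_{\beta,L}$ be the maximal risk in model (1) over the functions in $\mathcal F_{\beta,L}$ with support in $U$.*

*(i) Suppose that $\gamma$ is not an even integer and that $U\setminus D$ has an interior point. Then there is $\theta'<1$ such that, for every $\beta>r+d/2$ and $L>0$,*
$$\inf_{\hat T}\mathcal R^U_{\beta,L}(\hat T)\ge\varepsilon^{\theta'}\quad\text{for all small }\varepsilon .$$

*(ii) Suppose that $D$ is open and contains $x_0$, and that either $\gamma$ is an even integer or $\overline U$ is a compact subset of $D$. Then, for every compact set of pairs $(\beta,L)$ with $\beta>r+d/2$ and $L>0$, some estimator satisfies $\mathcal R^U_{\beta,L}\le(1+o(1))\,c_{\beta,L}\varphi_\beta$ uniformly on that set.*

**Remark 1. An example.** Take $d=2$ and $\gamma=1$, which gives the Newtonian potential of a planar layer measured in its own plane. For $r=0$, $x_0=0$ and $a=1/2$ we get $\theta=2/3$ and $\beta^*=5$. For $\beta>5$ the minimax rate is $\varepsilon^{2/3}\ell^{(2-\beta)/3}$.

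**Remark 2. The role of the shell.** For a fixed large $N$, a small multiple of the function $\partial^\nu g_N$ in the proof of Lemma 5 belongs to $\mathcal F_{\beta,L}$ and has $Rf=0$ on $\mathbb B$ and $T(f)\ne0$. So under (A) there is no uniformly consistent estimator on the full class $\mathcal F_{\beta,L}$. On the other hand, the shell does not help when $D=\mathbf R^d$: the proof of Theorem 2(ii) then applies with $\theta=1$.

**Remark 3. Why the constant decreases.** We have $c_{\beta,L}(\theta)<c_{\beta,L}$, although there are fewer data. The payment for adaptation protects the accuracy on the smoothest classes. In the window this accuracy is $\varepsilon^{\theta+o(1)}$ rather than $\varepsilon^{1+o(1)}$, so there is less to protect.

**Remark 4. Optimal recovery.** The upper bound in Theorem 1 comes from a linear estimator, and the lower bound from single functions $f$ with $\|Rf\|_{L_2(\mathbb B)}\le\varepsilon$. The modulus
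$$\sup\{T(f):f\in\mathcal F^a_{\beta,L},\ \|Rf\|_{L_2(\mathbb B)}\le\varepsilon\}$$
therefore has the order given in Theorem 1. In particular, its exact Hölder exponent is $\min(\kappa,\theta)$.

## 3 Preliminary lemmas

Constants $C,c>0$ do not depend on $\varepsilon$ or $N$. Assumption (A) is in force in Lemmas 1–5.

We first record some properties of $\Theta$. The variable $w=\sqrt{(a^2-z)/(1-a^2)}$ lies in the right half-plane, so $0<\operatorname{Re}\Theta<\pi/2$. With $z_0=|x_0|^2$,
$$\Theta(z_0)=\frac\pi2(1-\theta),\qquad \Theta'(z)=-\frac{\sqrt{1-a^2}}{2(1-z)\sqrt{a^2-z}}, \tag{3}$$
$$\operatorname{Re}\Theta(y+i0)=\begin{cases}0,&a^2<y<1,\\ \pi/2,&y>1.\end{cases} \tag{4}$$
The function $\cosh(N\Theta)$ is even in $w$, so it extends holomorphically to $\mathbf C\setminus[1,\infty)$. Similarly, since $\pi/2-\Theta=\arctan(1/w)$, the function
$$\tilde F_N(z)=(1-z)^{\mu/2}F_N(z)$$
extends holomorphically to the Riemann sphere minus $[a^2,1]$. Both extensions are real at the real points of their domains. The function $\tilde F_N$ has continuous boundary values on each side of its cut and vanishes to infinite order at $a^2$ and $1$.

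We also need a form of the chain rule. If $F$ is smooth near $z_0$, then
$$\partial^\nu\big[F(|x|^2)\big]_{x=x_0}=\sum_{k\le j(\nu)}c_{\nu,k}F^{(k)}(z_0),\qquad c_{\nu,k}=\frac1{k!}\,\partial_h^\nu(2x_0\cdot h+|h|^2)^k\big|_{h=0}. \tag{5}$$
Indeed, a factorization of $h^\nu$ into terms $h_i^2$, and terms $h_i$ with $x_{0,i}\ne0$, has at most $j(\nu)$ factors. If $\nu_i$ is even whenever $x_{0,i}=0$, exactly one factorization has $j(\nu)$ factors, up to order. In that case $c_{\nu,j(\nu)}\ne0$.

The first lemma produces sources that are invisible from the window.

**Lemma 1.** *Let $G$ be holomorphic on $\mathbf C\setminus[1,\infty)$, real on $(-\infty,1)$, continuous up to each side of the cut, and $O(|z|^{-k})$ at infinity for every $k$. Then*
$$g(x)=\operatorname{Im}\big(e^{-i\pi\gamma/2}G(|x|^2+i0)\big)$$
*satisfies $Rg=0$ on $\mathbb B$.*

*Proof.* Fix $|t|<1$ and $e\in\mathbb S$, and let $z(\rho)=\rho^2+2\rho\,t\cdot e+|t|^2$. For $c\ge1$, the equation $z(\rho)=c$ has one positive root, where $z'>0$, and one negative root, where $z'<0$. Hence
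$$H(\rho)=\exp(-i\pi\gamma/2)\,\rho^{\gamma-1}G(z(\rho))$$
is holomorphic in the upper half-plane.

For $\rho>0$ its boundary value is $|\rho|^{\gamma-1}\exp(-i\pi\gamma/2)G(z(\rho)+i0)$. For $\rho<0$ it is minus the complex conjugate of this expression. In both cases $\operatorname{Im}H(\rho)=|\rho|^{\gamma-1}g(t+\rho e)$. Cauchy's theorem gives
$$\int_{\mathbf R}|\rho|^{\gamma-1}g(t+\rho e)\,d\rho=0 .$$
Integration over $e$ gives $Rg(t)=0$. ∎

The second lemma is the dual identity on which the estimator rests.

**Lemma 2.** *For $|x|<a$ and $|t|>1$ we have $(-\Delta)^{\gamma/2}P_{N,x}(t)=\mathcal J(t-x)$. Consequently $(-\Delta)^{\gamma/2}Q_N=J$ on $\{|t|>1\}$.*

*Proof.* We first show that
$$\int P_{N,x}(y)\,|y-t|^{\mu-d}\,dy=|t-x|^{\mu-d}. \tag{6}$$
With $\tilde F_N$ replaced by $1$, this would be Riesz's balayage formula.

Substitute $y=x+v/|v|^2$ and $t=x+v_0/|v_0|^2$. Then
$$dy=|v|^{-2d}dv,\qquad |y-t|=\frac{|v-v_0|}{|v||v_0|},\qquad |y|^2=z(v):=|x|^2+\frac{1+2x\cdot v}{|v|^2}.$$
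The left side of (6) becomes
$$|t-x|^{\mu-d}\,\frac{2}{\pi|\mathbb S|F_N(|x|^2)}\int|v|^{-\mu}\operatorname{Im}F_N(z(v)+i0)\,|v-v_0|^{\mu-d}\,dv .$$
By polar coordinates around $v_0$, it suffices to prove that on every line $v=v_0+\rho e$, $e\in\mathbb S$,
$$\int_{\mathbf R}|\rho|^{\mu-1}|v|^{-\mu}\operatorname{Im}F_N(z+i0)\,d\rho=\pi F_N(|x|^2). \tag{7}$$

On such a line $z$ is a rational function of $\rho$. For $c\in[a^2,1]$,
$$|v|^2(c-z)=(c-|x|^2)|v|^2-2x\cdot v-1$$
is a quadratic polynomial in $\rho$ with positive leading coefficient. It is negative at $\rho=0$, because $|t|>1$. Thus $z$ takes the value $c$ only at one positive point, where $z'<0$, and one negative point, where $z'>0$.

Let $\rho_-<0<\rho_+$ be these points for $c=1$. Then
$$H(\rho)=(1-|x|^2)^{-\mu/2}\rho^{\mu-1}(\rho-\rho_-)^{-\mu/2}(\rho-\rho_+)^{-\mu/2}\,\tilde F_N(z(\rho))$$
is holomorphic in the upper half-plane. It is continuous up to the real axis, apart from a possible integrable singularity at $0$. Computing the arguments on the four intervals determined by $\rho_-,0,\rho_+$ gives
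$$H(\rho)=\begin{cases}|\rho|^{\mu-1}|v|^{-\mu}F_N(z-i0),&\rho>0,\\ -|\rho|^{\mu-1}|v|^{-\mu}F_N(z+i0),&\rho<0.\end{cases}$$
So the integrand in (7) is $-\operatorname{Im}H$. At infinity $\rho H(\rho)\to F_N(|x|^2)$. Cauchy's theorem on large half-discs gives $\int_{-A}^AH\to-i\pi F_N(|x|^2)$. This proves (7), and hence (6).

The distribution $\Delta^n|t|^{\mu-d}$ is non-zero, radial and homogeneous of degree $-d-\gamma$. It is therefore a non-zero multiple of $\mathcal J$. The function $P_{N,x}(y)$ is smooth in $(x,y)$, and its derivatives are $O(|y|^{-d-\mu-2M})$, locally uniformly in $x$. We may thus apply $\Delta_t^n$ to (6) and then differentiate in $x$. ∎

**Lemma 3.** *Let $V$ be $\{a<|y|<1\}$ or $\{|y|>1\}$, and let $\phi(y)=\operatorname{Im}\Theta(|y|^2+i0)$. For each integer $m\ge1$ there is $M_0$ with the following property. Suppose that the derivatives of $b\in C^\infty(V)$ of orders $0,\dots,m$ are bounded by $C\min(\operatorname{dist}(y,\partial V),1/|y|)^{M_0}$. Then $u_N=1_V\,b\,e^{\pm iN\phi}$ belongs to $C^m(\mathbf R^d)$, its derivatives of order $k\le m$ are $O(N^k)$, and*
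$$\|u_N\|_{H^\sigma}\le C'N^\sigma,\qquad|\sigma|\le m,\ N\ge1 .$$

*Proof.* Let $\partial_\rho$ be the radial derivative. By (3) and (4), $\partial_\rho\phi$ does not vanish on $V$. This function, its reciprocal and their derivatives grow at most like powers at $\partial V$ and at infinity. For large $M_0$, the Leibniz rule gives the pointwise statements and the case $\sigma=m$.

For $\sigma=-m$, pair $u_N$ with a test function and integrate by parts $m$ times, using
$$e^{\pm iN\phi}=(\pm iN\partial_\rho\phi)^{-1}\partial_\rho e^{\pm iN\phi}.$$
For large $M_0$ there are no boundary terms, and the resulting coefficients are $N^{-m}$ times functions bounded in $L_2$. The intermediate cases follow because $\log\|u_N\|_{H^\sigma}$ is convex in $\sigma$. ∎

Whenever a smoothness $\beta$ is under consideration, we take $m\ge\beta+r+2d+1$ and an integer $M\ge M_0+m$. For $T^*_\varepsilon$ we make this choice with $\beta=\beta^*$.

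**Lemma 4.** *For $f\in\mathcal F^a_{\beta,L}$, the Gaussian variable $\hat\Lambda_N$ satisfies*
$$|\mathbf E_f\hat\Lambda_N-\Lambda(f)|\le CLN^{j-\beta}e^{-\pi\theta N/2},\qquad(\operatorname{Var}\hat\Lambda_N)^{1/2}\le C\varepsilon N^{j+\gamma}e^{\pi(1-\theta)N/2}.$$
*For fixed $m$ and $M$, the constant is uniform in $\beta\le m$.*

*Proof.* By (3), $F_N(z_0)\ge ce^{\pi\theta N/2}$ and $|F_N^{(k)}(z_0)|\le CN^ke^{\pi\theta N/2}$. Hence $|(1/F_N)^{(k)}(z_0)|\le CN^ke^{-\pi\theta N/2}$. By (5) and the Leibniz rule, $Q_N$ is a linear combination of the functions
$$\operatorname{Im}F_N(|y|^2+i0)\;\partial_x^\nu|y-x|^{-d}\big|_{x=x_0},\qquad\nu\le\alpha,$$
with coefficients $O(N^je^{-\pi\theta N/2})$.

By (4), the hyperbolic cosine in $F_N$ is a combination of $e^{\pm iN\phi}$. Its coefficients are at most $e^{\pi N/2}$ on the shell, and they equal $1/2$ outside the unit ball. Lemma 3 gives
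$$\|Q_N\|_{H^\gamma}\le CN^{j+\gamma}e^{\pi(1-\theta)N/2},\qquad\|Q_N1_{\{|y|>1\}}\|_{H^{-\beta}}\le CN^{j-\beta}e^{-\pi\theta N/2}.$$
The first bound controls the variance. By Parseval's identity and Lemma 2,
$$\int Q_Nf=\int(Rf)\,(-\Delta)^{\gamma/2}Q_N=\Lambda(f)-\mathbf E_f\hat\Lambda_N .$$
The product $Q_Nf$ vanishes on the unit ball, and $\|f\|_{H^\beta}\le CL$. So the second bound controls the bias. ∎

The next lemma gives the functions that cause saturation.

**Lemma 5.** *Fix $\beta>r+d/2$. For large $N$ there are functions $f_N\in L_1$, vanishing on $S$, such that*
$$\|f_N\|_{(\beta)}\le CN^\beta e^{\pi N/2},\qquad\|Rf_N\|_{L_2(\mathbb B)}\le CN^{-\gamma},\qquad|T(f_N)|\ge cN^je^{\pi(1-\theta)N/2}.$$

*Proof.* We construct an invisible source that is small on the shell, and then remove its part on the shell. Vanishing moments will keep the potential in $L_2(\mathbf R^d)$.

*Step 1: the invisible source.* Put
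$$b(z)=(a^2-z)^M\exp\big(-(1-z)^{1/4}-(1-z)^{-1/4}\big).$$
Let $y_1,\dots,y_d>0$ be the zeros of the orthogonal polynomial of degree $d$ for the positive weight
$$w_N(y)=b(-y)\cosh(N\Theta(-y))\,y^{d/2-1},\qquad y>0 .$$
By orthogonality, $y_i=\int yP^2w_N/\int P^2w_N$, where $P(y)=\prod_{k\ne i}(y-y_k)$. The function $\Theta(-y)$ is strictly increasing. So for every fixed $A$,
$$\int_0^AP^2w_N=o(1)\int_{A+1}^{A+2}P^2w_N,$$
uniformly over polynomials of degree less than $d$, by equivalence of norms on that space. It follows that $y_i\to\infty$. Thus $\Pi_N(z)=\prod_i(1+z/y_i)$ tends to $1$ coefficientwise.

Define
$$G_N=\Pi_N\,b\,\cosh(N\Theta),\qquad g_N(x)=\operatorname{Im}\big(e^{-i\pi\gamma/2}G_N(|x|^2+i0)\big).$$
By Lemma 1, $Rg_N=0$ on $\mathbb B$. On $\mathbb B$ we also have $g_N(x)=-\sin(\pi\gamma/2)G_N(|x|^2)$, and the sine is non-zero by (A). For fixed $z\in[0,a^2)$ and $k\ge0$,
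$$G_N^{(k)}(z)\sim\tfrac12\,b(z)\,(N\Theta'(z))^k\,e^{N\Theta(z)}. \tag{8}$$

For $0\le k<d$, Cauchy's theorem in the upper half-plane shows that $\int_0^\infty G_N(y+i0)y^{d/2-1+k}dy$ is a multiple of $\int_0^\infty\Pi_N(-y)y^kw_N(y)\,dy=0$. Since $g_N$ is radial, all its moments of order less than $2d$ vanish.

*Step 2: size of $g_N$.* On the shell and outside the unit ball we use (4) and Lemma 3. On $\{|x|\le a\}$ we use Cauchy's estimates for $G_N$, which is $O(e^{\pi N/2})$ on a complex neighbourhood of $[0,a^2]$ and has a zero of order $M$ at $a^2$. This gives
$$\|g_N1_S\|_{H^\sigma}\le CN^\sigma\ \ (|\sigma|\le m),\qquad\|g_N\|_{H^\sigma}\le CN^\sigma e^{\pi N/2}\ \ (0\le\sigma\le m). \tag{9}$$
Moreover, $g_N1_S$ and $g_N1_{S^c}$ belong to $C^m$. By the rapid decay of $b$, for $k\le m$ and every $A$,
$$|\nabla^k(g_N1_S)|\le CN^k,\qquad|\nabla^k(g_N1_{S^c})(x)|\le C_AN^ke^{\pi N/2}(1+|x|)^{-A}. \tag{10}$$

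*Step 3: removing the shell.* Fix smooth radial functions $\eta_0,\dots,\eta_{d-1}$ supported in $\{2<|x|<3\}$ with $\int\eta_k|x|^{2l}dx=1_{\{k=l\}}$ for $0\le k,l<d$. Put
$$\tilde g_N=g_N1_S-\sum_{k<d}\eta_k\int_Sg_N(x)|x|^{2k}\,dx .$$
The integrals are $O(N^{-m})$ by (9). Hence $\|\tilde g_N\|_{H^\sigma}\le CN^\sigma$ for $|\sigma|\le m$. The moments of $\tilde g_N$ of order less than $2d$ vanish.

Let $\nu_i=1$ if $x_{0,i}=0$ and $\alpha_i$ is odd, and let $\nu_i=0$ otherwise. Define
$$f_N=N^{-|\nu|}\,\partial^\nu(g_N-\tilde g_N).$$
This function is integrable and vanishes on $S$.

If the moments of a function $g$ of order less than $d$ vanish, then
$$|\hat g(\omega)|\le C|\omega|^d\sup_{|\omega'|\le1}|\nabla^d\hat g(\omega')|,\qquad|\omega|\le1 .$$
Consequently $\|Rg\|_2\le C(\|g\|_2+\int|x|^d|g|)$. If $g$ is also supported in $\{|x|\le3\}$, the same inequality gives $\|Rg\|_2\le C\|g\|_{H^{-\gamma}}$.

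The first of these bounds, with (9) and (10), gives the bound on $\|f_N\|_{(\beta)}$. Since $Rg_N=0$ on $\mathbb B$, the second gives
$$\|Rf_N\|_{L_2(\mathbb B)}\le N^{-|\nu|}\|R\partial^\nu\tilde g_N\|_2\le CN^{-\gamma}.$$
Finally, $\tilde g_N$ vanishes near $x_0$. The multi-index $\alpha+\nu$ satisfies the parity condition after (5), and $j(\alpha+\nu)=j+|\nu|$. The bound on $T(f_N)$ now follows from (5), (8) and (3). ∎

The last two lemmas adapt the kernel and optimal recovery calculations of Klemelä and Tsybakov (2004) to a window. Put
$$B(q,q')^2=I\int_0^\infty\frac{t^{2s-1+4q-2q'}}{(1+t^{2q})^2}\,dt,\qquad s<q'<2q+s .$$
Plancherel's theorem and the beta integral give, for $q=\beta+\gamma$,
$$\sigma_q=\sqrt\kappa\,A_\beta\,\varepsilon h_q^{-s}=\sqrt\kappa\,A_\beta\,\varepsilon^\kappa,\qquad B(q,q)=\sqrt{1-\kappa}\,A_\beta . \tag{11}$$

**Lemma 6.** *Let $D$ contain a neighbourhood of $x_0$, let $f\in\mathcal F_{\beta,L}$, and let $q$ range over a compact subset of $(s,\infty)$. Write*
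$$T_q=T(f)-\Lambda(f)+\delta_q+Z_q,\qquad Z_q=\varepsilon\int_DK_q\,dW .$$

*(i) If $s<q'\le\min(\beta+\gamma,q+s)$, then $|\delta_q|\le LB(q,q')h_q^{q'-s}+CL\varepsilon^2$.*

*(ii) We have $\operatorname{Var}Z_q\le\sigma_q^2$, and $\operatorname{Var}(Z_q-Z_{q'})\le\sigma_{q'}^2$ for $s<q'\le q$.*

*Proof.* Let $u=Rf$. Since $|\omega|^{2q'}\le1+|\omega|^{2(\beta+\gamma)}$, we have $\rho_{q'}(u)\le L$. The Cauchy–Schwarz inequality in the Fourier domain gives
$$\Big|\int_{\mathbf R^d}K_qu-T(f)\Big|\le LB(q,q')h_q^{q'-s}.$$
The symbol of $J-K_q$ is $(i\omega)^\alpha|\omega|^\gamma\varepsilon^2|\omega|^{2q}/(1+\varepsilon^2|\omega|^{2q})$. Its derivatives of order $k$ are bounded by $C_k\varepsilon^2|\omega|^{r+\gamma+2q-k}$. A dyadic decomposition in $\omega$ and integration by parts give
$$|J(t)-K_q(t)|\le C\varepsilon^2|t-x_0|^{-d-r-\gamma-2q}.$$
Thus $|\int_{D^c}K_qu-\Lambda(f)|\le CL\varepsilon^2$, which proves (i).

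The first claim in (ii) is immediate. For the second, let $m_q=(1+\varepsilon^2|\omega|^{2q})^{-1}$. For $|\omega|\ge1$ we have $m_q\le m_{q'}$, and for $|\omega|\le1$ we have $m_q\le1\le2m_{q'}$. Hence $|m_q-m_{q'}|\le m_{q'}$, and so $\|K_q-K_{q'}\|_2\le\|K_{q'}\|_2$. ∎

**Lemma 7.** *Fix $\beta>r+d/2$, $L>0$, $0<\eta<1$ and a neighbourhood of $x_0$. For all small $\delta>0$ there is $f\in\mathcal F_{\beta,L}$, supported in this neighbourhood, such that*
$$\|Rf\|_2=\delta,\qquad T(f)\ge(1-\eta)A_\beta\Big(\frac{L^2}{1-\kappa}\Big)^{(1-\kappa)/2}\Big(\frac{\delta^2}{\kappa}\Big)^{\kappa/2}.$$

*Proof.* The ratio $T(g)/(\|Rg\|_2^\kappa\,\rho_\beta(g)^{1-\kappa})$ is invariant under positive multiples and under dilations about $x_0$. Choose $g$ so that $Rg$ is the kernel $K_{\beta+\gamma}$ for $\varepsilon=1$. Then
$$T(g)=A_\beta^2,\qquad\|Rg\|_2=\sqrt\kappa\,A_\beta,\qquad\rho_\beta(g)=\sqrt{1-\kappa}\,A_\beta .$$
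So the ratio equals $A_\beta\kappa^{-\kappa/2}(1-\kappa)^{-(1-\kappa)/2}$.

In the norm $\|\cdot\|_{(\beta)}$, for which $T$ is continuous, $g$ can be approximated by real functions whose Fourier transforms lie in $C_c^\infty(\mathbf R^d\setminus\{0\})$. Each of these is $\Delta^dg_0$ for a Schwartz function $g_0$. Since $\|\Delta^dg_0\|_{(\beta)}\le C\|g_0\|_{H^{\beta+2d}}$, we may take $g_0\in C_c^\infty$.

This gives a compactly supported function with almost the same ratio. Multiply and dilate it so that $\|Rf\|_2=\delta$ and $\rho_\beta^2(f)=L^2-\delta^2$. Its support shrinks to $x_0$ as $\delta\to0$. ∎

## 4 Proofs

### 4.1 Proof of the upper bounds in Theorems 1 and 2

By Lemmas 4 and 6, the linear estimator $T_{\beta+\gamma}+\hat\Lambda_{N(\beta)}$ has bias and standard deviation $O(\varepsilon^\kappa+v_\beta)$ on $\mathcal F^a_{\beta,L}$. The first term dominates for $\beta<\beta^*$, and the second for $\beta>\beta^*$. At $\beta^*$ the first dominates, because
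$$v_{\beta^*}=\varepsilon^\theta\ell^{\,j-r-d/2}\le\varepsilon^\theta . \tag{12}$$
This proves the upper bound in Theorem 1.

For Theorem 2 we analyse the selection rule. The next lemma does not use the particular value of $\theta$.

**Lemma 8.** *Let $D$ contain a neighbourhood of $x_0$. Define $\hat q$ using any $r+d/2<\beta_*<\beta^*<\infty$, and put $\vartheta=\kappa(\beta^*)$. Then, uniformly in $\beta\in[\beta_*,\beta^*]$, $L\in[L_*,L^*]$ and $f\in\mathcal F_{\beta,L}$,*
$$\big(\mathbf E_f|T_{\hat q}+\Lambda(f)-T(f)|^p\big)^{1/p}\le(c_{\beta,L}(\vartheta)+o(1))\,\varphi_\beta .$$

*Proof.* Let $q_0=\beta+\gamma$ and $\bar h=(\lambda\varepsilon\sqrt\ell)^{1/q_0}$, where $\lambda$ ranges over a compact subset of $(0,\infty)$. Let $\bar q$ be the largest grid point with $h_{\bar q}\le\bar h$. For small $\varepsilon$,
$$q_0\le\bar q\le q_0+C\ell^{-1}\log\ell .$$
If $\bar q<q^*$, then $h_{\bar q}=(1+o(1))\bar h$. By the definition of $\hat q$, the absolute error is at most
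$$\max_{q\le\bar q}|\delta_q|+\tau_{\bar q}\sigma_{\bar q}1_{\{\bar q<q^*\}}+\max_{q\ge q_0}|Z_q|+|Z_{\hat q}|1_{\{\hat q<q_0\}}, \tag{13}$$
where $q$ runs over the grid. We bound the four terms in turn.

Apply Lemma 6(i) with $q'=\min(q_0,q+s)$. It gives
$$|\delta_q|\le C(h_q^{q_0-s}+\varepsilon). \tag{14}$$
Note that $\bar h^{q_0-s}=\lambda^\kappa\varphi_\beta$. If $q<q_0-\ell^{-1/2}$, then $h_q=o(\bar h)$, and (14) is $o(\varphi_\beta)$. For the other $q\le\bar q$ we have $q'=q_0$ and $B(q,q_0)=B(q_0,q_0)+o(1)$. By (11), the first two terms of (13) add up to at most
$$\Big(A_\beta L\sqrt{1-\kappa}\;\lambda^\kappa+A_\beta\sqrt{2p\kappa(\vartheta-\kappa)}\;\lambda^{\kappa-1}+o(1)\Big)\varphi_\beta . \tag{15}$$

The third term is a maximum of $O(\ell^2)$ absolute values of centred Gaussian variables with standard deviations $O(\varepsilon^\kappa)$. Its $p$th moment is $O(\varepsilon^{p\kappa}(\log\ell)^{p/2})=o(\varphi_\beta^p)$.

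For the fourth term, let $q<q_0$ and let $q^+$ be the next grid point. If $\hat q=q$, then $|T_{q^+}-T_{q'}|>\tau_{q'}\sigma_{q'}$ for some $q'\le q$. Since $q^+\le q_0+\ell^{-2}$, (14) gives $|\delta_{q^+}|+|\delta_{q'}|\le C\sigma_{q'}$. We also have $\ell^{1/3}\le\tau_q\le\tau_{q'}\le C\sqrt\ell$. Lemma 6(ii) therefore yields
$$\mathbf P_f(\hat q=q)\le C\ell^2e^{-(\tau_q-C)^2/2}\le C\ell^2\,\varepsilon^{ps(1/q-1/q^*)}\exp(-\ell^{2/3}/3).$$
Split according to whether $|Z_q|\le\ell\sigma_q$, and use $\sigma_q\le C\varepsilon^{1-s/q}$. This gives
$$\mathbf E_f|Z_q|^p1_{\{\hat q=q\}}\le\sigma_q^p\big(\ell^p\,\mathbf P_f(\hat q=q)+Ce^{-\ell^2/4}\big)\le C\varepsilon^{p\vartheta}\exp(-\ell^{2/3}/4).$$
The sum over the grid is $o(\varphi_\beta^p)$.

Hence (15) bounds the risk. Here we use Minkowski's inequality if $p\ge1$, and subadditivity of $x^p$ if $p<1$. The infimum over $\lambda$ of the coefficient in (15) is $c_{\beta,L}(\vartheta)$, and it corresponds to
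$$\lambda_0=L^{-1}\sqrt{2p(\vartheta-\kappa)(1-\kappa)/\kappa}.$$
The choice $\lambda=\max(\lambda_0,\eta)$ stays in a compact subset of $(0,\infty)$ and increases the coefficient by at most $C\eta^{\kappa(\beta_*)}$. Let $\eta\to0$. ∎

We now take $\beta^*$ as in (2). For $\beta\in[\beta_*,\beta^*]$, Lemma 4 and (12) bound the bias and the standard deviation of $\hat\Lambda_{N(\beta^*)}$ by $C\varepsilon^\theta\ell^{\beta^*-\beta}$. Since $\theta-\kappa\ge c(\beta^*-\beta)$, this is at most $C\varepsilon^\kappa=o(\varphi_\beta)$, uniformly in $\beta$. Together with Lemma 8, this proves Theorem 2(i) for $\beta\le\beta^*$.

For $\beta>\beta^*$, use $\mathcal F^a_{\beta,L}\subset\mathcal F^a_{\beta^*,2L}$ and $c_{\beta^*,2L}(\theta)=0$. ∎

### 4.2 Proof of the lower bounds in Theorems 1 and 2

Let $\Phi$ be the standard normal distribution function. If $\|Rf\|_{L_2(D)}\le u\varepsilon$, the Neyman–Pearson lemma gives, for every event $A$,
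$$\mathbf P_f(A)\le\Phi\big(\Phi^{-1}(\mathbf P_0(A))+u\big). \tag{16}$$
Take $u=1$ and $A=\{|\hat T|\ge|T(f)|/2\}$. Then either $\mathbf P_0(A)\ge1/2$ or $\mathbf P_f(A^c)\ge\Phi(-1)$. Therefore
$$\max_{g\in\{0,f\}}\big(\mathbf E_g|\hat T-T(g)|^p\big)^{1/p}\ge c\,|T(f)|\qquad\text{whenever }\|Rf\|_{L_2(D)}\le\varepsilon . \tag{17}$$

Lemma 7 with $\delta=\varepsilon$ and (17) give the lower bound $c\varepsilon^\kappa$.

Next take $N=N(\beta)$ and $f=c_0\varepsilon N^\gamma f_N$, with $f_N$ from Lemma 5. For a small constant $c_0$ we have $f\in\mathcal F^a_{\beta,L}$ and $\|Rf\|_{L_2(\mathbb B)}\le\varepsilon$. Moreover,
$$|T(f)|\ge c\,\varepsilon\ell^{\gamma+j}(\varepsilon\ell^{\beta+\gamma})^{-(1-\theta)}=c\,v_\beta .$$
By (17), this completes the proof of Theorem 1.

To prove Theorem 2(ii), choose $\kappa<\theta''<\theta'<\theta$ so that $c_{\beta,L}(\theta'')$ still exceeds the upper limit in the hypothesis. Suppose that $\mathbf E_0|\hat T_\varepsilon|^p<\varepsilon^{p\theta'}$ along a subsequence. For $A=\{|\hat T_\varepsilon|\ge\varepsilon^\kappa\}$, Markov's inequality gives $\mathbf P_0(A)\le\varepsilon^{p(\theta'-\kappa)}$. Hence
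$$\Phi^{-1}(\mathbf P_0(A))\le-(1+o(1))\sqrt{2p(\theta'-\kappa)\ell}.$$
Take $f$ from Lemma 7, supported in $\{|x|<a\}$, with $\delta^2=2p(\theta''-\kappa)\varepsilon^2\ell$. Then $f\in\mathcal F^a_{\beta,L}$ and $T(f)\ge(1-\eta)c_{\beta,L}(\theta'')\varphi_\beta$. By (16), $\mathbf P_f(A)\to0$. Since $\varepsilon^\kappa=o(\varphi_\beta)$, along the subsequence
$$\mathcal R_{\beta,L}(\hat T_\varepsilon)\ge(T(f)-\varepsilon^\kappa)\,\mathbf P_f(A^c)^{1/p}\ge(1-\eta-o(1))\,c_{\beta,L}(\theta'')\,\varphi_\beta .$$
For small $\eta$ this contradicts the hypothesis. ∎

### 4.3 Proof of Theorem 3

*(i)* After a translation, we may assume that $0$ is an interior point of $U\setminus D$ and that $x_0\ne0$. Put
$$\Psi(x)=\lambda\Big(\frac{x}{|x|^2}-\frac{x_0}{|x_0|^2}\Big).$$
Choose $\lambda>0$ so small that $\{|\Psi|\ge1\}\cup\{0\}$ is a closed ball in $U\setminus D$. Then choose $0<a<1$ so small that $\{|\Psi|\le a\}$ is a closed ball in $U$. These choices do not depend on $\beta$ or $L$.

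For the Kelvin transform $g^\#(x)=|x|^{-d-\gamma}g(\Psi(x))$, a change of variables gives
$$(Rg^\#)(t)=\lambda^{-\gamma}|t|^{\gamma-d}(Rg)(\Psi(t)).$$
Let $g_N$ be the function in the proof of Lemma 5 for this value of $a$, and set
$$f=\partial^\alpha\Delta^d(g_N1_{S^c})^\# .$$
This function is supported in the two closed balls. By (10), $\|f\|_{(\beta)}\le CN^me^{\pi N/2}$.

The window is contained in the open set $\{|\Psi|<1\}$, which is bounded away from $0$. Since $Rg_N=0$ on $\mathbb B$, on this set
$$Rf=-\lambda^{-\gamma}\,\partial^\alpha\Delta^d\big[\,|t|^{\gamma-d}\,R(g_N1_S)(\Psi(t))\big].$$
By (10), the right side is bounded by $CN^m|t|^{\gamma-3d}$. Hence $\|Rf\|_{L_2(D)}\le CN^m$.

Near $x_0$ we have
$$(g_N1_{S^c})^\#(x)=-\sin\frac{\pi\gamma}2\;|x|^{-d-\gamma}\,G_N\Big(\frac{\lambda^2|x-x_0|^2}{|x|^2|x_0|^2}\Big).$$
So $T(f)$ is a fixed linear combination of the numbers $G_N^{(k)}(0)$, $k\le r+d$. The last coefficient is a non-zero multiple of $\partial^{2\alpha}\Delta^d|h|^{2(r+d)}>0$. Since $\Theta(0)=\arcsin a$, (8) gives $|T(f)|\ge c\,e^{N\arcsin a}$.

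Take $N=2\ell/\pi$. For small $\varepsilon$, the function $\varepsilon N^{-m-1}f$ belongs to $\mathcal F_{\beta,L}$ and satisfies the condition in (17). The minimax risk is therefore at least $c\,\ell^{-m-1}\varepsilon^{(2/\pi)\arccos a}$. Any $\theta'$ strictly between $(2/\pi)\arccos a$ and $1$ has the required property.

*(ii)* Apply Lemma 8 with an interval $[\beta_*,\beta^*]$ that contains all the given values of $\beta$. Since $c_{\beta,L}(\vartheta)\le c_{\beta,L}$, it remains to estimate $\Lambda(f)$ with error $O(\varepsilon)$. For even $\gamma$ we have $\Lambda=0$.

Suppose then that $\overline U$ is a compact subset of $D$. Choose $\chi_1,\chi\in C_c^\infty(D)$ with $\chi_1=1$ near $\overline U$ and $\chi=1$ near $\operatorname{supp}\chi_1$. For $f\in H^{-\gamma}$ supported in $\overline U$,
$$f=\chi_1(-\Delta)^{\gamma/2}(\chi Rf)+\mathcal Kf,\qquad\mathcal Kf=\chi_1(-\Delta)^{\gamma/2}\big((1-\chi)Rf\big).$$
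On these distributions $\mathcal K$ acts through a smooth kernel, so it is compact. Also,
$$\|f\|_{H^{-\gamma}}\le C\|Rf\|_{L_2(D)}+\|\mathcal Kf\|_{H^{-\gamma}} .$$

If $Rf=0$ on $D$, then $f=\mathcal Kf$ is smooth and $\int|\omega|^{-\gamma}|\hat f|^2=c\int f\,Rf=0$, so $f=0$. Now suppose that $\|f_k\|_{H^{-\gamma}}=1$ and $\|Rf_k\|_{L_2(D)}\to0$. Then $f_k\to0$ weakly, hence $\mathcal Kf_k\to0$, and this contradicts the last display. We conclude that $\|f\|_{H^{-\gamma}}\le C\|Rf\|_{L_2(D)}$.

Finally, $\Lambda(f)=\int f\,R(J1_{D^c})$, and $R(J1_{D^c})$ is smooth on $D$. Therefore
$$|\Lambda(f)|\le C\|f\|_{H^{-\gamma}}\le C\|Rf\|_{L_2(D)} .$$
By the Hahn–Banach theorem, $\Lambda(f)=\int_Dw\,Rf$ for some fixed $w\in L_2(D)$. The statistic $\int_Dw\,dY_\varepsilon$ is unbiased for $\Lambda(f)$ and has standard deviation $O(\varepsilon)$. ∎

## References

[1] Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis.* Kluwer, Dordrecht.

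[2] Alaifari, R., Defrise, M. and Katsevich, A. (2016). Stability estimates for the regularized inversion of the truncated Hilbert transform. *Inverse Problems* **32** 065005.

[3] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[4] Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

[5] Courdurier, M., Noo, F., Defrise, M. and Kudo, H. (2008). Solving the interior problem of computed tomography using a priori knowledge. *Inverse Problems* **24** 065001.

[6] Defrise, M., Noo, F., Clackdoyle, R. and Kudo, H. (2006). Truncated Hilbert transform and image reconstruction from limited tomographic data. *Inverse Problems* **22** 1037–1053.

[7] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

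[8] García-Ferrero, M. Á. and Rüland, A. (2020). On two methods for quantitative unique continuation results for some nonlocal operators. arXiv:2003.06402.

[9] Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600.

[10] Klemelä, J. and Tsybakov, A. B. (2004). Exact constants for pointwise adaptive estimation under the Riesz transform. *Probab. Theory Related Fields* **129** 441–467.

[11] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[12] Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25** 2512–2546.

[13] Riesz, M. (1938). Intégrales de Riemann–Liouville et potentiels. *Acta Sci. Math. (Szeged)* **9** 1–42.

[14] Rüland, A. and Salo, M. (2020). The fractional Calderón problem: low regularity and stability. *Nonlinear Anal.* **193** 111529.

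[15] Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.
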